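# Transmitting Torque through the Object Nodes of Subequivariant Graph Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Hierarchical particle simulators summarize the contacts of a body in an object node made of scalars and vectors. In the Subequivariant Graph Neural Network (SGNN) of Han et al., each block is universal among maps that respect the symmetry about gravity. We ask whether the object node can nevertheless lose the net torque. Two vector channels carry the net force and the two tipping components of the torque exactly. For the remaining component, the spin about gravity, we prove sharp limits. 1) For $N$ independently oriented contacts, pooling into $m\ge2$ vectors is, up to an absolute constant, only as good as keeping the $m$ strongest contacts and discarding the rest. For contacts of equal strength, the best explained fraction of the variance is $\Theta(\min\{1,m/N\})$. The bound allows unlimited scalars, infinite precision and discontinuous networks, and it holds when no scene has any symmetry. 2) With any number of pooling rounds, spinning an upright box correctly on all asymmetric inputs takes exactly $N$ vectors. For even $m<N$ we determine the exact optimal error on noisy inputs in terms of the Lipschitz constant. One pseudoscalar channel removes both limits.

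## 1 Introduction

Consider a lid held at many points by a hand. The contacts can push the lid, tip it or spin it. Particles far from the contacts must move accordingly, so a simulator has to deliver the net force and torque to them. SGNN [1] does this in three stages. It processes the contacts locally, pools the results into an object node, and broadcasts that node to the particles of the body.

Han et al. mention torque as one reason for giving particles access to object features, and they prove that each block of their network is universal. This does not settle what survives the pooling between blocks. Gravity turns the tipping torque into an ordinary vector, which can be summed. The spin torque changes sign in a mirror and is unchanged by rotations, so it is neither a scalar nor a vector. A nonlinear readout might still recover it, since two pooled vectors define an orientation of the horizontal plane.

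We ask: **how much of the spin torque can pass through an object node with $m$ vector channels?** The best known obstructions for vector features concern symmetric inputs, while positive results cover generic or asymmetric ones. One might therefore expect a few channels to suffice once symmetric scenes are excluded. We show that the number needed grows linearly with the number of contacts.

Our contributions are as follows. **1.** We determine, up to an absolute constant and for every isotropic contact distribution, how much spin torque one round of pooling can explain (Theorem 1). **2.** We show that even a torque of order $N$ is estimated only to relative accuracy $\Theta(m^{-1/2})$, however large $N$ is (Corollary 1). **3.** For arbitrarily many rounds, we find the exact number of channels and the exact trade-off between channels, sensitivity and error (Theorem 2).

## 2 Related Work

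**Expressivity of vector features.** Scalarization is universal for a single block [1, 2, 3]. Vector message passing separates generic connected graphs [4], and a recent vector architecture is complete on all point clouds [5]. Cen et al. [6] show that a full-rank equivariant basis exists on every asymmetric graph, and use this to build complete models with virtual nodes. In the other direction, equivariant features degenerate on symmetric inputs [7, 8, 9], and continuous canonicalization is often impossible [10]. These are the closest works. Our bounds differ in that they hold on average over asymmetric scenes and give the optimal error for a given width.

**Pooling bottlenecks.** Wagstaff et al. [11] prove worst-case lower bounds on the latent dimension of continuous sum-pooling models. Talhi et al. [12] show that linear invariant readouts erase nontrivial isotypic components. Our first theorem needs neither continuity nor linearity, and it does not count scalar channels.

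**Sketching and waists.** Our first step reduces torque to an inner product of two sign vectors, as in the Gap-Hamming and correlation-estimation problems [13, 14]. Lower bounds for those problems count bits, whereas an object node holds real numbers. The main work is to show that the random orientations of some contacts limit the precision with which the others can be read. For this we adapt the leverage reweighting and sampling arguments of Cohen et al. [15]; see [16] for truncated leverage scores in other sketching lower bounds. Bounding densities by Fourier inversion and the Brascamp–Lieb inequality follows Ball, as in [17]. The estimator in Corollary 1 is a form of CountSketch [18]. Theorem 2 rests on the waist inequality for odd maps [19].

## 3 Torque through Object Nodes

### 3.1 Background

**Symmetry.** Let $\hat g$ be the unit vector along gravity, and let $G=O_{\vec g}(3)\cong O(2)$ be the group of orthogonal maps fixing it. Write
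$$Jz=\hat g\times z,\qquad r\wedge f=\hat g\cdot(r\times f).$$
Choose horizontal coordinates in which $J$ is the rotation by $90^\circ$. Let
$$D=\{\operatorname{diag}(\alpha,\beta):\alpha,\beta=\pm1\}\subset G.$$
This is the symmetry group of an upright rectangular box. Logarithms are natural.

**Contacts.** A contact state $s_i$ is a finite list of vectors and scalars, with positions measured from the centroid of the body. It determines a lever arm $r_i$ and a force $f_i$, measurably and $G$-equivariantly. The *spin torque* is
$$\tau=\sum_{i=1}^N\tau_i,\qquad \tau_i=r_i\wedge f_i .$$

**Definition 1 (Object node).** An *object node with $m$ channels* consists of measurable maps
$$C(\mathbf s)=\sum_{i=1}^N Z_i(\mathbf s)\in\mathbb R^{3\times m}\qquad\text{and}\qquad c(\mathbf s)$$
of $\mathbf s=(s_1,\dots,s_N)$ such that, for all $Q_1,\dots,Q_N\in G$,
$$Z_i(Q_1s_1,\dots,Q_Ns_N)=Q_iZ_i(\mathbf s),\qquad c(Q_1s_1,\dots,Q_Ns_N)=c(\mathbf s).$$
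The scalar part $c$ may have any dimension. A *readout* is any measurable function of $(C,c)$.

The definition covers sum and mean pooling of arbitrary subequivariant functions of single contacts. It also covers attention weights computed from the invariants of all contacts.

**Force and tipping torque.** Two channels deliver five of the six components of force and torque. One holds $\sum_if_i$. The other holds
$$\sum_i\hat g\times(r_i\times f_i)=\sum_i\big[(\hat g\cdot f_i)\,r_i-(\hat g\cdot r_i)\,f_i\big],$$
which determines the horizontal part of the torque. Each summand has the form of a block of [1].

### 3.2 One Round of Pooling

Call random contacts *isotropic* if their joint law is unchanged when each $s_i$ is transformed by its own element of $G$. Assume $\mathbb E\tau_i^2<\infty$. Reflecting one contact changes the sign of its $\tau_i$, so $\mathbb E\tau=0$ and $\mathbb E\tau^2=\sum_i\mathbb E\tau_i^2$. The least mean squared error of a readout is $\mathbb E\tau^2-\mathcal V$, where
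$$\mathcal V=\mathbb E\big(\mathbb E[\tau\mid C,c]\big)^2$$
is the *explained variance*. Write $\tau_{(1)}^2\ge\tau_{(2)}^2\ge\cdots$ for the sorted values of $\tau_i^2$, padded with zeros.

**Theorem 1.** *For all isotropic contacts and every object node with $m$ channels,*
$$\mathcal V\le 400\;\mathbb E\sum_{k\le m}\tau_{(k)}^2 .$$
*For $m\ge2$, some object node achieves $\mathcal V\ge\frac13\,\mathbb E\sum_{k\le m}\tau_{(k)}^2$.*

The proof is in Appendix A.1. If all $|\tau_i|$ are equal, at most a fraction $400m/N$ of the variance is explained. Thus a node of width $o(N)$ is asymptotically no better than predicting zero. Symmetric scenes are not responsible: if the contacts lie at distinct heights and have $\tau_i\ne0$, no scene has a nontrivial symmetry in $G$.

The theorem has two immediate extensions. First, the upper bound holds for the shear stress $\sum_i(r_{i1}f_{i2}+r_{i2}f_{i1})$, with $|\tau_i|$ replaced by $|r_i||f_i|$. Second, for $O(3)$-isotropic contacts and an $O(3)$-equivariant node, the theorem applies to every axis. In this sense access to gravity rescues exactly two of the three torque components.

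Isotropic contacts produce a torque of order $\sqrt N$. The next result treats a torque of order $N$.

**Corollary 1.** *Place the contacts at distinct fixed heights, with states $s_i=(r_i,f_i)$. Let the horizontal parts of the $r_i$ be independent and uniform on the unit circle. Independently, draw $\mu$ uniformly from $[-1,1]$ and then independent signs $\varepsilon_i$ of mean $\mu$. Put $f_i=\varepsilon_iJr_i$. Every readout of an object node with $m$ channels estimates $\tau/N$ with root mean square error at least*
$$\frac1{63\sqrt m}-\frac1{\sqrt N}.$$
*For $m\ge2$, error at most $\sqrt{3/m}$ is achievable.*

If the node is read with noise, a weaker hypothesis suffices and the constant is small.

**Proposition 1.** *Suppose $|\tau_i|\le t$, and the law of the contacts is invariant under independent elements of $D$. Suppose the $2m$ horizontal entries of $C$ are observed with independent $\mathcal N(0,\nu^2)$ errors. Let $\mathrm{SNR}$ be the mean square of these entries divided by $\nu^2$. Then the explained variance is at most $t^2m\log(1+\mathrm{SNR})$.*

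For example, with $1000$ contacts of equal strength, two channels and $\mathrm{SNR}=100$, less than $1\%$ of the variance is explained. Both results are proved in Appendix A.2.

### 3.3 Arbitrarily Many Rounds

Theorem 1 uses the absence of a horizontal direction shared by the contacts. If all of them know a horizontal vector $y\ne0$, each can send $\tau_iJy$. Such a vector could come from a drift of the body or from an earlier round of pooling. We now quantify the cost of this strategy and of every alternative to it.

Take a $D$-symmetric body at rest, such as an upright domino. It is touched by $N$ particles at fixed $D$-symmetric positions, none on a mirror plane. In this subsection $r_i\in\mathbb R^2$ denotes their horizontal positions, scaled so that $\frac1N\sum_i|r_i|^2=1$.

The input is their horizontal velocities $u\in(\mathbb R^2)^N$, with norm $\|u\|^2=\frac1N\sum_i|u_i|^2$. An element $d\in D$ permutes the contacts and acts by $(du)_{d(i)}=du_i$. The target is the mean viscous torque
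$$\bar\tau(u)=\frac1N\sum_ir_i\wedge u_i,$$
which is $1$-Lipschitz. The half-turn splits the input as $u=u^++u^-$, with components in its $\pm1$ eigenspaces $E^\pm$. Here $\dim E^-=N$ and $\bar\tau(u)=\bar\tau(u^+)$. If $u^-\neq0$ and $\bar\tau(u)\ne0$, no nontrivial element of $D$ fixes $u$.

**Definition 2 (Broadcast).** A *broadcast with $m$ channels* consists of a continuous $D$-equivariant map $C(u)\in\mathbb R^{3\times m}$, a $D$-invariant map $c(u)$, and a prediction $\hat\tau(u)=\rho(C(u),c(u))$. The function $\rho$ must satisfy $\rho(dC,c)=\det(d)\,\rho(C,c)$ for $d\in D$.

The message may now depend on the whole input in any way. Only the vectors finally delivered to the body are counted.

**Theorem 2.**

*(i) If $m<N$, then for every broadcast, every $u^+$ and every $R>0$, there is $u^-$ with $\|u^-\|=R$ and $\hat\tau(u^++u^-)=0$. For $m=N$, some broadcast has $\hat\tau(u)=\bar\tau(u)$ whenever $u^-\ne0$.*

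*(ii) Let $m<N$ and $u=u_0+\sigma\xi$, where $u_0\in E^+$, $\sigma>0$, and $\xi$ has independent standard normal entries. If $\hat\tau$ is $L$-Lipschitz, then*
$$\mathbb E(\hat\tau-\bar\tau)^2\ \ge\ \mathbb E\Big(|\bar\tau|-\frac{L\sigma\chi_m}{\sqrt N}\Big)_+^2,$$
*where $\chi_m$ is the norm of a standard normal vector in $\mathbb R^m$, independent of $\bar\tau$. For every even $m\ge 2$ and every $L\ge1$, equality is attained.*

The proof is in Appendix A.3. If $\bar\tau(u_0)=1$, Jensen's inequality shows that the root mean square error is at least $1-L\sigma\sqrt{m/N}$. A network within a constant factor of the true law's sensitivity therefore needs $m=\Omega(N)$ at any fixed noise level. Only the end-to-end prediction is assumed Lipschitz.

### 3.4 Application to Hierarchical Modeling

We refer to the three stages in Eqs. (10)–(12) of [1], with arbitrary widths and numbers of iterations, on a fixed interaction graph.

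**Pooling.** Suppose two bodies touch in $N$ patches, which are the connected components of the inter-object edges. Suppose their centroids are fixed on one vertical line, and their mean velocities are fixed and vertical. Then the object features are fixed by $G$, and the first stage acts on each patch as a subequivariant function of that patch alone.

The second stage sees the patches only through mean pooling over inter-object edges. These pooled features form an object node in the sense of Definition 1, with $m$ their total number of vector channels. Everything the second stage computes is a readout. For isotropic patches, Theorem 1 thus limits every particle whose third-stage neighborhood is independent of the contacts.

**Broadcasting.** The third stage receives the body's original particle states, its inner edges and its updated object state. In the scene of Section 3.3, with $D$-symmetric surroundings, only the object state depends on $u$. Let $\hat v_p$ be the predicted velocity of the body particle with horizontal position $x_p$. The predicted angular velocity
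$$\frac{\sum_px_p\wedge\hat v_p}{\sum_p|x_p|^2}$$
changes sign when the object state is reflected by a mirror in $D$. It is therefore a broadcast, and Theorem 2 applies.

If the stages are repeated, $m$ counts the vectors delivered over all passes. If first-stage particle states are also passed to the third stage, the same argument applies to the particles that local messages from the contacts do not reach.

**A repair.** Add one channel that pools the pseudoscalars $r_i\wedge f_i$, and let particles multiply it by $\hat g\times x_p$. This transmits the spin torque exactly and preserves $G$-equivariance. Parity-odd channels are standard in other architectures [20]. Our theorems measure the cost of omitting them.

## 4 Discussion

**Limitations and Future Work.** The constant $400$ is not optimized, and Theorem 1 is informative only when $N/m$ is large. It assumes that contacts share no horizontal direction. Theorem 2 drops that assumption but requires a box-symmetric body. The matching constructions lie in the classes of Definitions 1 and 2, which are larger than SGNN. We have run no experiments and make no claim about the source of errors on existing benchmarks. It remains open whether Theorem 1 extends to pooled spherical harmonics of higher degree, which also contain no pseudoscalar of $G$.

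**Conclusion.** An object node built from universal subequivariant blocks transmits force and tipping torque with two vectors. Spin torque requires a number of vectors proportional to the number of contacts, even on asymmetric scenes, unless the network has a pseudoscalar channel or exploits a shared direction at the cost given in Theorem 2.

## References

[1] J. Han, W. Huang, H. Ma, J. Li, J. B. Tenenbaum, C. Gan. Learning physical dynamics with subequivariant graph neural networks. NeurIPS 2022.

[2] W. Huang et al. Equivariant graph mechanics networks with constraints. ICLR 2022.

[3] S. Villar et al. Scalars are universal: equivariant machine learning, structured like classical physics. NeurIPS 2021.

[4] Y. Sverdlov, N. Dym. On the expressive power of sparse geometric MPNNs. ICLR 2025.

[5] N. Dym, T. Amir, G. C. Dang, C. Morris. A complete geometric message-passing architecture for point clouds. arXiv:2611.26384.

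[6] J. Cen et al. Universally invariant learning in equivariant GNNs. NeurIPS 2025.

[7] T. Smidt, M. Geiger, B. K. Miller. Finding symmetry breaking order parameters with Euclidean neural networks. Phys. Rev. Research, 2021.

[8] J. Cen et al. Are high-degree representations really unnecessary in equivariant graph neural networks? NeurIPS 2024.

[9] N. Lin, J. Cen, A. Li, W. Huang, H. Sun. Reducing symmetry increase in equivariant neural networks. arXiv:2608.12010.

[10] N. Dym, H. Lawrence, J. W. Siegel. Equivariant frames and the impossibility of continuous canonicalization. ICML 2024.

[11] E. Wagstaff et al. Universal approximation of functions on sets. JMLR, 2022.

[12] M. Talhi, A. Wolf, A. Monod. Breaking symmetry bottlenecks in GNN readouts. arXiv:2602.05950.

[13] A. Chakrabarti, O. Regev. An optimal lower bound on the communication complexity of Gap-Hamming-Distance. SIAM J. Comput., 2012.

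[14] U. Hadar, J. Liu, Y. Polyanskiy, O. Shayevitz. Communication complexity of estimating correlations. STOC 2019.

[15] M. B. Cohen et al. Uniform sampling for matrix approximation. ITCS 2015.

[16] Y. Chen, Y. Chen, M. Yang. A tight superlinear lower bound on the sketching dimension of weighted spectral sparsification. arXiv:2611.32524.

[17] M. Rudelson, R. Vershynin. Small ball probabilities for linear images of high-dimensional distributions. IMRN, 2015.

[18] M. Charikar, K. Chen, M. Farach-Colton. Finding frequent items in data streams. ICALP 2002.

[19] A. Akopyan, R. Karasev. Gromov's waist of non-radial Gaussian measures and radial non-Gaussian measures. arXiv:1808.07350.

[20] M. Geiger, T. Smidt. e3nn: Euclidean neural networks. arXiv:2207.09453.

[21] F. Barthe. On a reverse form of the Brascamp–Lieb inequality. Invent. Math., 1998.

[22] G. Szegő. *Orthogonal Polynomials*. AMS, 4th ed., 1975.

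## Appendix A. Theoretical Preliminaries and Proofs

We use the following published results.

**Geometric Brascamp–Lieb inequality [21].** Let $P_j$ be orthogonal projections of $\mathbb R^n$ onto subspaces $V_j$, and let $q_j>0$ satisfy $\sum_jq_jP_j=I$. For integrable $\phi_j\ge0$ on $V_j$,
$$\int_{\mathbb R^n}\prod_j\phi_j(P_j\xi)^{q_j}\,d\xi\le\prod_j\Big(\int_{V_j}\phi_j\Big)^{q_j}.$$

**Waist of odd maps [19, Theorem 4.2, Gaussian case].** Let $F:\mathbb R^n\to\mathbb R^m$ be odd and continuous, with $m<n$, and let $\xi$ be standard normal. For all $t>0$,
$$\Pr\big(\operatorname{dist}(\xi,F^{-1}(0))\le t\big)\ge\Pr(\chi_m\le t).$$

**Bessel bounds.** If $\zeta$ is uniform on the unit circle, then $\mathbb Ee^{\mathrm i\operatorname{Re}(\zeta z)}=J_0(|z|)$. For $x>0$,
$$|J_0(x)|\le\sqrt{2/(\pi x)},\qquad |J_0(x)|\le(1+x^2)^{-1/4}.\tag{1}$$
The first bound is [22, Theorem 7.31.2], and it implies the second for $x\ge2$. For $x\le2$, the alternating power series gives $0\le J_0(x)\le(1-x^2/8)^2\le e^{-x^2/4}\le(1+x^2)^{-1/4}$.

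### A.1 Proof of Theorem 1

Identify the horizontal plane with $\mathbb C$. Then $O(2)$ acts coordinatewise on $\mathbb C^m$, by $a\mapsto\zeta a$ or $a\mapsto\zeta\bar a$ with $|\zeta|=1$. We write $\|\cdot\|_2$ for the $L^2$ norm. The core statement is the following.

**Proposition 2.** *Let $a_1,\dots,a_N\in\mathbb C^m$, and let $Q_i$ be independent and uniform on $O(2)$. Let $F_i:O(2)\to[-t_i,t_i]$ be measurable, with $F_i(dQ)=\det(d)F_i(Q)$ for $d\in D$. Then*
$$\Big\|\mathbb E\Big[\sum_iF_i(Q_i)\,\Big|\,\sum_iQ_ia_i\Big]\Big\|_2^2\le400\sum_{k\le m}t_{(k)}^2 .$$

We will split the contacts at random into signal and noise. Lemma 1 reduces the signal to information about signs. Lemma 2 identifies the scale at which the noise blurs the sum. Lemma 3 shows that only $O(m)$ signs survive this blur.

**Lemma 1.** *For $i$ in a finite set $T$, fix $Q_i'\in O(2)$ and put $Q_i=\operatorname{diag}(\alpha_i,\beta_i)Q_i'$, with independent uniform signs. Let $\Xi\in\mathbb C^m$ be independent of the signs. Put $v_i=\operatorname{Re}(Q_i'a_i)$ and $Y=\sum_{i\in T}\alpha_iv_i+\Xi$. Then*
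$$\Big\|\mathbb E\Big[\sum_{i\in T}F_i(Q_i)\,\Big|\,\sum_{i\in T}Q_ia_i+\Xi\Big]\Big\|_2^2\le\sum_{i\in T}t_i^2\,\|\mathbb E[\alpha_i\mid Y]\|_2^2 .$$
*Moreover, for $U\subset T$, we have $\sum_{i\in U}\|\mathbb E[\alpha_i\mid Y]\|_2^2\le2I(\alpha_U;Y)$.*

*Proof.* The observed vector is $Y+\mathrm i\sum_i\beta_i\operatorname{Im}(Q_i'a_i)$, a function of $(Y,\beta)$. Since $\beta$ is independent of $(\alpha,Y)$,
$$\mathbb E\Big[\sum_iF_i(Q_i)\,\Big|\,Y,\beta\Big]=\sum_iF_i(Q_i')\,\beta_i\,\mathbb E[\alpha_i\mid Y].$$
The factors $\beta_i$ make these terms orthogonal, which proves the first claim. Pinsker's inequality gives $\|\mathbb E[\alpha_i\mid Y]\|_2^2\le2I(\alpha_i;Y)$. Independence of the signs gives $\sum_{i\in U}I(\alpha_i;Y)\le I(\alpha_U;Y)$. ∎

Fix $\lambda>0$. For a finite family $B$ of vectors in $\mathbb C^m$ and $0<\delta<1$, define on positive definite Hermitian matrices
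$$\Phi_{B,\delta}(H)=\lambda I+\sum_{b\in B}\min\Big\{1,\frac{\delta}{b^*H^{-1}b}\Big\}\,bb^*,$$
where zero vectors contribute nothing. This map is continuous and order preserving. Its values lie between $\lambda I$ and $H_0=\lambda I+\sum_bbb^*$.

The iterates starting at $H_0$ therefore decrease to a fixed point $H_{B,\delta}$. Any $H$ with $H\preceq\Phi_{B,\delta}(H)$ lies below every iterate, and hence below $H_{B,\delta}$. Put
$$\ell_{B,\delta}(x)=x^*H_{B,\delta}^{-1}x,$$
and write $B+x$ for the family $B$ with $x$ appended.

**Lemma 2.** *(a) $\sum_{b\in B}\min\{\delta,\ell_{B,\delta}(b)\}\le m$.*

*(b) For every $x$, $\min\{\delta,\ell_{B,\delta}(x)\}\le2\min\{\delta/2,\ell_{B+x,\delta/2}(x)\}$.*

*Proof.* For (a), multiply the fixed-point equation by $H_{B,\delta}^{-1}$ and take the trace.

For (b), let $H'=H_{B+x,\delta/2}$. The weights that $\Phi_{B,\delta}(H'/2)$ gives to the members of $B$ equal their weights in $\Phi_{B+x,\delta/2}(H')=H'$. So
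$$\Phi_{B,\delta}(H'/2)=H'-\omega xx^*,$$
where the weight $\omega$ of $x$ satisfies $\omega\,x^*H'^{-1}x\le\delta/2\le1/2$. Hence $\omega xx^*\preceq H'/2$, and $H'/2\preceq\Phi_{B,\delta}(H'/2)$. It follows that $H'/2\preceq H_{B,\delta}$. Inverting gives $\ell_{B,\delta}(x)\le2\ell_{B+x,\delta/2}(x)$. ∎

From now on $\delta=1/16$, and $\gamma$ is a standard complex Gaussian vector, with $\mathbb E\gamma\gamma^*=I$.

**Lemma 3.** *Let $\Xi=\sqrt\lambda\,\gamma+\sum_{b\in B}\zeta_bb$ and $Y=\sum_{i\in T}\alpha_iv_i+\Xi$. Here the $v_i$ are fixed, the $\zeta_b$ are uniform phases, the $\alpha_i$ are uniform signs, and all random variables are independent. Then*
$$\sum_{i\in T}\|\mathbb E[\alpha_i\mid Y]\|_2^2\le12m+16\sum_{i\in T}\min\{\delta,\ell_{B,\delta}(v_i)\}.$$

*Proof.* Discard the zero members of $B$ and multiply all vectors by $H_{B,\delta}^{-1/2}$. In the new coordinates $\ell_{B,\delta}(x)=|x|^2$.

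Diagonalize the covariance of the Gaussian term as $\sum_kq_kn_kn_k^*$, with unit vectors $n_k$. For $b\in B$, put $n_b=b/|b|$ and $q_b=\min\{\delta,|b|^2\}$. With $j$ running over both index sets, the fixed-point equation becomes
$$\sum_jq_jn_jn_j^*=I,\qquad\text{so}\qquad\sum_jq_j=m.\tag{2}$$

*Step 1: localize the large vectors.* Call $b$ *large* if $|b|^2>\delta$. For such $b$, put $w_b=\sqrt\delta/|b|<1$ and realize its phase as
$$\zeta_b=W_be^{\mathrm iw_b\theta_b},$$
where $W_b$ is a uniform phase and $\theta_b$ is independent and uniform on $[-1,1]$. Let $W$ collect the $W_b$, and put $\Xi_0=\sum_{b\text{ large}}W_bb$.

The summands of $\Xi-\Xi_0$ are independent and centered, and $|\zeta_b-W_b|\le w_b$. By (2),
$$\mathbb E|\Xi-\Xi_0|^2\le m.\tag{3}$$

*Step 2: bound the characteristic function.* Given $W$, the characteristic function of $\Xi$ at $\xi\in\mathbb C^m$ is a product over $j$. Put $z=n_j^*\xi$ and
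$$\phi(z)=\min\{1,(16/|z|)^4\},\qquad\text{so that}\qquad\int_{\mathbb C}\phi=512\pi .$$
We claim that the modulus of the $j$-th factor, averaged over $W$, is at most $\phi(z)^{q_j}$.

A Gaussian factor equals $e^{-q_j|z|^2/4}$, which satisfies the claim. For a vector that is not large, (1) and concavity of the logarithm give
$$|J_0(\sqrt{q_j}\,|z|)|\le(1+q_j|z|^2)^{-1/4}\le(1+|z|^2/16)^{-4q_j}\le\phi(z)^{q_j}.$$
For a large vector $b$, let $\theta'$ be an independent copy of $\theta=\theta_b$. By Cauchy–Schwarz, the square of the averaged modulus is at most
$$\mathbb E\,J_0\big(|b||z|\,|e^{\mathrm iw_b\theta}-e^{\mathrm iw_b\theta'}|\big)\le\mathbb E\big(\sqrt\delta\,|z|\,|\theta-\theta'|\big)^{-1/2}\le4|z|^{-1/2}.$$
Here we used (1), the inequality $|e^{\mathrm ix}-1|\ge2|x|/\pi$ for $|x|\le\pi$, and $\mathbb E|\theta-\theta'|^{-1/2}=4\sqrt2/3<2$. The averaged modulus is therefore at most $\min\{1,2|z|^{-1/4}\}=\phi(z)^{1/16}$. This proves the claim.

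*Step 3: bound the entropy.* Let $p_W$ be the conditional density of $\Xi$ given $W$. Each $n_jn_j^*$ is the orthogonal projection of $\mathbb R^{2m}$ onto a real plane. Fourier inversion, independence of the $W_b$, and the Brascamp–Lieb inequality with (2) give
$$\mathbb E\sup p_W\le(2\pi)^{-2m}\int_{\mathbb C^m}\prod_j\phi(n_j^*\xi)^{q_j}\,d\xi\le(128/\pi)^m.$$
By Jensen's inequality, the conditional differential entropy satisfies
$$h(\Xi\mid W)\ge-m\log(128/\pi).$$

*Step 4: count the signs.* Put
$$U=\{i\in T:|v_i|^2\le\delta\},\qquad\Lambda=\sum_{i\in U}|v_i|^2,\qquad Y_U=\sum_{i\in U}\alpha_iv_i+\Xi.$$
By (3) and the maximum-entropy property of Gaussians,
$$h(Y_U\mid W)\le h(Y_U-\Xi_0)\le m\log\frac{\pi e(m+\Lambda)}m\le m\log(\pi e)+\Lambda.$$
The vector $Y$ is $Y_U$ plus independent noise, and $W$ is independent of $\alpha$. Hence
$$I(\alpha_U;Y)\le I(\alpha_U;Y_U\mid W)=h(Y_U\mid W)-h(\Xi\mid W)\le m\log(128e)+\Lambda\le6m+\Lambda.$$
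By Lemma 1, the indices in $U$ contribute at most $12m+2\Lambda$. Every other index contributes at most $1=16\delta$. ∎

**Proof of Proposition 2.** Write $F=\sum_iF_i(Q_i)$, $C=\sum_iQ_ia_i$ and $C_\lambda=C+\sqrt\lambda\,\gamma$.

Draw independent uniform labels $\kappa_i\in\{0,+,-\}$, and generate the $Q_i$ as follows.

- If $\kappa_i=0$, let $Q_i=\operatorname{diag}(\alpha_i,\beta_i)Q_i'$, with $Q_i'$ uniform on $O(2)$ and independent uniform signs.
- If $\kappa_i=+$, let $Q_i$ be a uniform rotation.
- If $\kappa_i=-$, let $Q_i$ be a uniform reflection.

Then the $Q_i$ have the required joint law and are independent of the set $T=\{i:\kappa_i=0\}$. Consequently
$$\mathbb E[F\mid C_\lambda]=3\,\mathbb E\Big[\sum_{i\in T}F_i(Q_i)\,\Big|\,C_\lambda\Big].$$

Put $a_i^+=a_i$, $a_i^-=\bar a_i$ and $B=(a_i^{\kappa_i})_{i\notin T}$. Given $\kappa$ and $Q'$, the vector $\Xi=C_\lambda-\sum_{i\in T}Q_ia_i$ has the form required by Lemma 3. Conditioning on $(\kappa,Q')$ and applying Lemma 1 gives
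$$\|\mathbb E[F\mid C_\lambda]\|_2^2\le\sum_it_i^2p_i,\qquad p_i=9\,\mathbb E\big[\mathbf 1_{i\in T}\,\mathbb E[\alpha_i\mid Y,\kappa,Q']^2\big]\le3.\tag{4}$$

To bound $\sum_ip_i$, note that $v_i=(\zeta a_i+\bar\zeta\bar a_i)/2$ for some phase $\zeta$. Since $\sqrt{\ell_{B,\delta}}$ is a complex norm, $\ell_{B,\delta}(v_i)\le\max_\pm\ell_{B,\delta}(a_i^\pm)$. Let $B_{-i}$ be the family defined by the labels other than $\kappa_i$. Lemma 2(b) gives
$$\begin{aligned}
\mathbb E\big[\mathbf 1_{i\in T}\min\{\delta,\ell_{B,\delta}(v_i)\}\big]
&\le\tfrac13\sum_\pm\mathbb E\min\{\delta,\ell_{B_{-i},\delta}(a_i^\pm)\}\\
&\le\tfrac23\sum_\pm\mathbb E\min\{\delta/2,\ell_{B_{-i}+a_i^\pm,\delta/2}(a_i^\pm)\}\\
&=2\,\mathbb E\big[\mathbf 1_{i\notin T}\min\{\delta/2,\ell_{B,\delta/2}(a_i^{\kappa_i})\}\big].
\end{aligned}$$
By Lemma 2(a), these quantities sum over $i$ to at most $2m$. Lemma 3 now yields
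$$\sum_ip_i\le9(12m+32m)=396m.$$
As $0\le p_i\le3$, the bound in (4) is at most
$$3\sum_{k\le132m}t_{(k)}^2\le396\sum_{k\le m}t_{(k)}^2.$$

It remains to remove the Gaussian term. For bounded continuous $\psi$,
$$\mathbb E[2F\psi(C_\lambda)-\psi(C_\lambda)^2]\le\|\mathbb E[F\mid C_\lambda]\|_2^2.$$
Let $\lambda\to0$ and take the supremum over $\psi$. Such functions are dense in $L^2$ of the law of $C$, so the left side becomes $\|\mathbb E[F\mid C]\|_2^2$. ∎

**Proof of Theorem 1.** Let $\hat{\mathbf s}$ have the law of $\mathbf s$, and let $Q_i$ be independent uniform elements of $G$. By isotropy we may take $s_i=Q_i\hat s_i$. Revealing $\hat{\mathbf s}$ can only increase the explained variance.

Given $\hat{\mathbf s}$, both $c$ and the vertical row of $C$ are constant. The horizontal part of $C$ is $\sum_iQ_ia_i$, where $a_i$ is the horizontal part of $Z_i(\hat{\mathbf s})$. Moreover $\tau_i=\det(Q_i)\,\tau_i(\hat s_i)$. Apply Proposition 2 and average over $\hat{\mathbf s}$. The same argument proves the stated extension to shear stress.

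For the lower bound, select the $k=\lfloor m/2\rfloor\ge m/3$ contacts with largest $|\tau_i|$, breaking ties by index. If $k>N$, select them all. This choice is invariant under $G^N$. Give each selected contact its own two channels, holding $r_i$ and $f_i$, and predict the sum of the selected $\tau_i$. The mean squared error is the expected sum of the remaining $\tau_i^2$. Hence
$$\mathcal V\ge\mathbb E\sum_{j\le k}\tau_{(j)}^2\ge\tfrac13\,\mathbb E\sum_{j\le m}\tau_{(j)}^2.\qquad∎$$

### A.2 Proofs of Corollary 1 and Proposition 1

**Proof of Corollary 1.** For the lower bound we use the integration by parts behind the van Trees inequality. Since $\|\tau/N-\mu\|_2\le N^{-1/2}$, it suffices to show that every readout $\psi$ has $\|\psi-\mu\|_2\ge1/(63\sqrt m)$. We may clip $\psi$ to $[-1,1]$. Put
$$A(\mu)=\mathbb E_\mu\psi,\qquad\operatorname{err}(\mu)=\big(\mathbb E_\mu(\psi-\mu)^2\big)^{1/2}.$$
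The function $A$ is a polynomial.

Fix $|\mu|<1$. Generate the signs by *freezing* each one at $\operatorname{sign}\mu$ with probability $|\mu|$, and leaving it uniform otherwise. Giving the free signs a mean $x$ changes the overall mean to $\mu+(1-|\mu|)x$. Differentiating at $x=0$ gives
$$(1-|\mu|)A'(\mu)=\mathbb E_\mu\Big[(\psi-\mu)\sum_{i\text{ free}}\varepsilon_i\Big].$$

Condition on the frozen set and the frozen contacts. The free contacts are independent uniform $G$-transforms of fixed states, and $\psi$ depends on them only through their pooled vectors. Proposition 2 with $t_i=1$ and Cauchy–Schwarz give
$$(1-|\mu|)\,|A'(\mu)|\le20\sqrt m\,\operatorname{err}(\mu).$$
Integrating over $[-1,1]$,
$$\frac43-2\int\operatorname{err}\ \le\ 2\int\mu A\ =\ \int(1-\mu^2)A'\ \le\ 40\sqrt m\int\operatorname{err}.$$
Thus $\|\psi-\mu\|_2\ge\frac12\int\operatorname{err}\ge1/(63\sqrt m)$.

For the upper bound, divide the contacts by height into $k=\lfloor m/2\rfloor$ groups of size at most $\lceil N/k\rceil$. Pool $\sum r_i$ and $\sum f_i$ within each group, and add the $k$ wedge products.

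The error in $\tau$ is the sum of $(\varepsilon_i+\varepsilon_j)\,Jr_i\cdot Jr_j$ over unordered pairs in a common group. There are at most $N^2/(2k)$ such terms. They are centered and uncorrelated, and each has second moment at most $2$. The mean squared error for $\tau/N$ is therefore at most $1/k\le3/m$. ∎

**Proof of Proposition 1.** Write $s_i=\operatorname{diag}(\alpha_i,\beta_i)\hat s_i$, where $\hat{\mathbf s}$ has the law of $\mathbf s$ and the signs are independent and uniform. One horizontal row of $C$, say the first, has expected squared norm at most $m\nu^2\,\mathrm{SNR}$.

Condition on $\hat{\mathbf s}$ and apply Lemma 1, with $\Xi$ the observation noise. The imaginary part of $Y$ is independent noise, so the Gaussian channel bound gives
$$I(\alpha;Y)\le\frac m2\log\Big(1+\frac{\sum_i|v_i|^2}{m\nu^2}\Big).$$
The conditional explained variance is at most $2t^2I(\alpha;Y)$. Average over $\hat{\mathbf s}$ using Jensen's inequality. ∎

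### A.3 Proof of Theorem 2

*Lower bounds.* Fix $u^+$, and let $F(u^-)\in\mathbb R^m$ be the second horizontal row of $C(u^++u^-)$. The half-turn negates both $u^-$ and this row. Hence $F:E^-\to\mathbb R^m$ is odd and continuous.

If $F(u^-)=0$, the mirror $d=\operatorname{diag}(1,-1)$ fixes $C$. Then $\rho(C,c)=\rho(dC,c)=-\rho(C,c)$, so $\hat\tau=0$. For $m<N=\dim E^-$, the Borsuk–Ulam theorem gives a zero of $F$ on every sphere about the origin. This proves the first assertion of (i).

In (ii), $u^+$ and $u^-$ are independent, and $\bar\tau$ depends only on $u^+$. Given $u^+$, the Lipschitz condition yields
$$|\hat\tau(u)|\le L\operatorname{dist}(u^-,F^{-1}(0)).$$
In orthonormal coordinates for $\|\cdot\|$, the vector $u^-$ is $\sigma/\sqrt N$ times a standard normal vector. By the waist inequality, the distance is stochastically at most $\sigma\chi_m/\sqrt N$. Combining this with $|\hat\tau-\bar\tau|\ge(|\bar\tau|-|\hat\tau|)_+$ proves the inequality in (ii).

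*Attainment.* The contacts form $N/4$ orbits under $D$. Put $\eta_i=\operatorname{sign}(r_{i1}r_{i2})$. For each orbit $O$, form the two horizontal vectors
$$\frac1{2\sqrt N}\sum_{i\in O}u_i,\qquad\frac1{2\sqrt N}\sum_{i\in O}\eta_iJu_i.$$
Both are $D$-equivariant, since $\eta_{d(i)}=\det(d)\eta_i$ and $Jd=\det(d)\,dJ$. Equivariance under the half-turn makes them vanish on $E^+$. Because $\sum_{i\in O}\eta_i=0$, the $N$ coordinates of all these vectors are orthonormal linear functionals for $\|\cdot\|$. They therefore form a coordinate system on $E^-$.

For even $m\le N$, choose $m/2$ of these vectors, $y_1,\dots,y_{m/2}$, and put $|y|^2=\sum_k|y_k|^2$. Broadcast the $m$ vectors $y_k$ and $z_k=\bar\tau(u)Jy_k$. These are continuous and equivariant. When $y\neq0$,
$$\frac{\sum_ky_k\wedge z_k}{|y|^2}=\bar\tau(u).$$
Use the left side as the readout, with value $0$ when $y=0$. It changes sign under mirrors, as required. For $m=N$ we have $|y|=\|u^-\|$, which completes (i).

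For (ii), clip this readout to $[-L|y|,L|y|]$. The prediction is then the median of $-L|y|$, $\bar\tau$ and $L|y|$, which is $L$-Lipschitz for $L\ge1$. Its error is exactly $(|\bar\tau|-L|y|)_+$. Finally, $|y|$ is independent of $\bar\tau$ and has the law of $\sigma\chi_m/\sqrt N$, so equality holds. ∎
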